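\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\htop}{h_{\rm top}}

\title{A Sharp Entropy Bound on the Sampling Period\\ in Partial Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study extremum seeking with respect to a part of variables for unknown control-affine systems whose cost does not increase along the uncontrolled motion. The cost is measured exactly once per sampling period $\varepsilon$, and the unoptimized variables may move much faster than the controller.
Suppose that these variables range over a compact set and that a one-step excitation condition holds. We prove that the usual requirement of small $\varepsilon$ can then be replaced by $\varepsilon\htop<\ln2$, where $\htop$ is the topological entropy of the uncontrolled system.
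Under this inequality, explicit memoryless feedbacks give semi-global practical partial stability and semi-global exact convergence. They give exponential partial stability if the minimal value is known and both the cost and the excitation are of quadratic order.
The bound is sharp: there is a smooth system with $\varepsilon\htop=\ln2$ for which no deterministic controller with sampled cost measurements and zero-order hold can guarantee any decrease of the sampled cost.
For analytic systems whose uncontrolled motion conserves the cost, a controller with memory removes the entropy bound.
The results are applied to a symmetric rigid body with arbitrary spin and to the Brockett integrator.
\end{abstract}

\section{Introduction}

An extremum seeking controller steers a system to a minimum of a cost function that can be measured but is otherwise unknown. For dynamic plants, convergence is usually obtained by separating the time scale of the controller from that of the plant. Either the plant is stable and the controller waits for it to settle (see, e.g., \cite{KW00,TP01,KNTM13}), or the controller oscillates much faster than the plant moves (see, e.g., \cite{DSEJ13,SK13,SD17,GZE18,WTP26}). For static maps, there are also explicit bounds on the sampling period~\cite{ZFO23} and results that avoid averaging~\cite{KK26}.

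Grushkovskaya and Zuyev~\cite{GZ19} posed the problem of \emph{partial} extremum seeking, where the state is $x=(y,z)$ and only $y$ has to reach an optimal value. They proved practical partial stability for sufficiently small dither periods, under bounds on the vector fields that are uniform in $z$. They named classical partial stability and weaker Lyapunov conditions as further goals. In their setting, a separation of time scales is particularly hard to justify. The variables $z$ are not stabilized, so they need neither settle nor be slow. Yet they may determine the direction in which an input moves the cost. For the rigid body considered in~\cite{GZ19}, every dither period is in resonance with some spin rate (see Section~3.1).

This leads to the question of how often the cost really has to be measured. We answer it for systems whose cost does not increase along the uncontrolled motion. What limits the sampling period $\varepsilon$ is the entropy of this motion, and not its speed. Suppose that $z$ ranges over a compact set, and that the cost is excited or dissipated at least once in any $\ell$ consecutive steps away from the minimum. Our results are as follows.
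\begin{itemize}
\item If $\ell\varepsilon\htop<\ln2$, then explicit memoryless feedbacks with one tuning parameter solve the problem semi-globally (Theorems~\ref{thm_pr}--\ref{thm_exact} and Corollary~\ref{cor}). If the minimal value is known, partial asymptotic stability holds in the classical sense. For zero entropy, a weak Lyapunov condition of Jurdjevic--Quinn type~\cite{JQ78} suffices, and $\varepsilon$ need not be small.
\item For all $\varepsilon$ and $\ell$, there is a $C^\infty$ system with $\ell\varepsilon\htop=\ln2$ that defeats every deterministic controller with sampled cost measurements and zero-order hold, even one that knows the model and has unlimited memory (Theorem~\ref{thm_sharp}).
\item For analytic systems that conserve the cost, memory removes the entropy bound (Theorem~\ref{thm_an}).
\end{itemize}
To our knowledge, no entropy condition of this kind has appeared in extremum seeking. Several ingredients have known origins. Comparing the cost with a decreasing reference through a periodic function is the idea of sliding mode extremum seeking~\cite{DO92}. The square-root and logarithmic scaling in Theorem~\ref{thm_exp} follows~\cite{SD17,GZE18}. That one can win by betting on a sequence of less than full entropy goes back to~\cite{Ke56,SS72}. The closest work in control is the theory of control capacity~\cite{RS19}, which treats scalar linear systems with independent random input gains of known distribution. The example in Theorem~\ref{thm_sharp} is a deterministic realization of such a gain. Data-rate theorems such as~\cite{NEMM04} also involve entropy, but there a known plant is observed by a coder with access to the state. Here the plant is unknown and only the cost is available.

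Section~1.1 fixes the notation. Section~2.1 introduces the entropy condition, Section~2.2 presents the controllers, and Section~2.3 treats sharpness and analytic systems. Examples are given in Section~3, and the longer proofs are collected in the appendices.

\subsection{Notations and definitions}
Consider the system
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i,\qquad x=(y,z)\in D=\R^{n_1}\times Z\subseteq\R^n,
\end{equation}
where $f_i\in C^1(\R^n;\R^n)$, $n=n_1+n_2$, and $Z\subseteq\R^{n_2}$ is a closed set such that $D$ is forward invariant for all bounded inputs. For instance, $Z$ may be $\R^{n_2}$ or a compact manifold. The cost $J\in C^2(\R^n)$ attains its minimal value $J^*$ over $D$ on the set $D^*=\{x\in D:y=y^*\}$. We write
$$
I=J-J^*,\qquad b=(L_{f_1}J,\dots,L_{f_m}J)^\top,
$$
$$
D_R=\{x\in D:I(x)\le R\},\qquad K_{\rho,R}=\{x\in D_R\setminus D^*:I(x)\ge\rho\},
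$$
where $L_fJ$ is the derivative of $J$ along $f$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathbb S^{q-1}$ is the unit sphere in $\R^q$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

We fix a sampling period $\varepsilon>0$ and a continuous hold function $W:[0,1]\to\R^{m\times q}$, and use the inputs
\begin{equation}\label{hold}
u(t)=W(t/\varepsilon-k)\,v_k,\qquad t\in[k\varepsilon,(k+1)\varepsilon),\quad v_k\in\R^q.
\end{equation}
The zero-order hold is the case where $W$ is the identity matrix. We put $x_k=x(k\varepsilon)$, $J_k=J(x_k)$, $I_k=I(x_k)$. Initial times $t_0\ge0$ are multiples of $\varepsilon$.

\begin{definition}
The set $D^*$ is \emph{uniformly $y$-stable} for a feedback if, for every $\rho>0$, there is a $\rho'>0$ such that $x(t_0)\in D_{\rho'}$ implies $x(t)\in D_\rho$ for all $t\ge t_0\ge0$.

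It is \emph{semi-globally practically $y$-asymptotically stable} for a family of feedbacks indexed by $\nu$ if the following holds for any $0<\rho<R$ and all large $\nu$. The solutions with $x(t_0)\in D_R$ satisfy $I(x(t))\le I(x(t_0))+\rho$ for $t\ge t_0$, and $x(t)\in D_\rho$ for $t\ge t_0+t_1$, where $t_1$ depends only on $\rho,R,\nu$.
\end{definition}
Under condition A1) below, these are estimates of $\|y-y^*\|$ that are uniform in $z$. In contrast to~\cite{GZ19}, the time $t_1$ may depend on the tuning parameter.

\section{Main results}
\subsection{Excitation and entropy}
\begin{assumption}\label{as}
We suppose that:
\begin{itemize}
\item[A1)] $\alpha_1(\|y-y^*\|)\le I(x)\le\alpha_2(\|y-y^*\|)$ on $D$ with some $\alpha_1,\alpha_2\in\mathcal K_\infty$;
\item[A2)] $L_{f_0}J\le0$ on $D$;
\item[A3)] on every $D_R$, the maps $f_0,b$ are Lipschitz and $f_1,\dots,f_m,b$ are bounded.
\end{itemize}
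\end{assumption}
Condition A3) is automatic if $Z$ is compact. We call $J$ \emph{quadratic-like} if, for every $R$, there are $\underline c,\overline c>0$ such that
\begin{equation}\label{quad}
\underline c\,\|y-y^*\|^2\le I(x)\le\overline c\,\|y-y^*\|^2\quad\text{on }D_R.
\end{equation}

Let $\varphi_t$ be the flow of $f_0$, and let $T=\varphi_\varepsilon$. By Assumption~\ref{as}, $\varphi_t$ is defined on $D$ for all $t\ge0$ and maps each $D_R$ into itself. Define
$$
B(x)=\int_0^\varepsilon W(t/\varepsilon)^\top b(\varphi_t(x))\,dt,\qquad
Q_\ell(x)=J(x)-J(T^\ell x)+\sum_{k=0}^{\ell-1}\|B(T^kx)\|^2 .
$$
To first order, the input $v_k$ supplies the amount $\langle B(x_k),v_k\rangle$ to the cost. Positivity of $Q_1$ outside $D^*$ is the sampled counterpart of the hypothesis $L_{f_0}J-\sum_i\gamma_i(L_{f_i}J)^2<0$ in~\cite[Theorem~2]{GZ19}. Positivity of $Q_\ell$ with $\ell>1$ is a weaker condition.

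We also need to count the different ways in which $B$ can evolve. Put $\hat B=B/\sqrt I$ on $D\setminus D^*$. For $K=K_{\rho,R}$, consider all words
$$
\big(\hat B(x),\hat B(Tx),\dots,\hat B(T^{N-1}x)\big)\quad\text{with }x,Tx,\dots,T^Nx\in K.
$$
Let $\mathcal N(K,N,\eta)\ge1$ be the least size of a nonempty subset of $(\R^q)^N$ that approximates each of these words within $\eta$ in every entry.

\begin{definition}
The \emph{entropy} of $K$ is
$$
h(K)=\sup_{\eta>0}\,\limsup_{N\to\infty}\frac{\ln\mathcal N(K,N,\eta)}{N\varepsilon}.
$$
The set $K$ is \emph{subcritical} if there are $\ell\in\mathbb N$ and $\mu>0$ such that
$$
Q_\ell\ge\mu I\ \text{ on }K\qquad\text{and}\qquad \ell\,\varepsilon\,h(K)<\ln2 .
$$
\end{definition}
This definition does not require $Z$ to be bounded. If $Z$ is compact, we denote by $\htop$ the supremum over $R$ of the topological entropy of $\varphi_1$ on $D_R$ (see~\cite{Bo71,KH95}). The entropy of $T$ on $D_R$ is then at most $\varepsilon\htop$.

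\subsection{Partial stabilization below the entropy bound}
The following is the sampled form of~\cite[Problem~1]{GZ19}.
\begin{problem}
Given $\varepsilon$ and $W$, find a feedback $v_k=U(k,J_k)$ that stabilizes $D^*$ with respect to $y$ for system \eqref{sys}--\eqref{hold}, without using $y^*$ or expressions for $f_0,\dots,f_m,J$.
\end{problem}
Fix a countable dense set $\mathcal D\subseteq\mathbb S^{q-1}$. Let $d_0,d_1,\dots$ be the sequence obtained by writing all finite words over $\mathcal D$ one after another. For an integer $\nu\ge2$, put
$$
\delta_\nu=\nu^{-4\nu},\qquad
\theta_\nu(s)=\max\{0,\ \nu^{-2}-|\nu^2s-\nu^{-2}|\},\qquad
\Theta_\nu(s)=\sum_{j\in\mathbb Z}\theta_\nu(s-j/\nu).
$$
Thus $\theta_\nu$ is a tent of height $\nu^{-2}$ supported on $[0,2\nu^{-4}]$, with $\theta_\nu(s)=\nu^2s$ on $[0,\nu^{-4}]$. Our first feedback is
\begin{equation}\label{law1}
v_k=\Theta_\nu(J_k+k\delta_\nu)\,d_{k\bmod\nu}.
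\end{equation}
It is periodic in $k$, Lipschitz in $J_k$, and bounded by $\nu^{-2}$. It does not use $J^*$.

\begin{theorem}\label{thm_pr}
Let Assumption~\ref{as} hold, and let all the sets $K_{\rho,R}$ with $0<\rho<R$ be subcritical. Then, for any $0<\rho<R$ and all large $\nu$, every solution of \eqref{sys}, \eqref{hold}, \eqref{law1} with $x(t_0)\in D_R$ exists for $t\ge t_0$ and satisfies
$$
I(x(t))\le\max\{I(x(t_0))-\delta_\nu(t-t_0)/\varepsilon,\ 0\}+\rho .
$$
In particular, $D^*$ is semi-globally practically $y$-asymptotically stable.
\end{theorem}

The feedback works as follows. A slowly falling ceiling meets the cost. The controller then bets on the direction $d_{k\bmod\nu}$, with a stake proportional to the excess of the cost over the ceiling. The gain is so large that a single clear win removes the whole excess. So the cost can escape only if the plant answers \emph{every} letter of a long dither word unfavorably. A given motion does this for a random word of length $N$ with probability at most about $2^{-N/\ell}$, while the plant has only about $e^{N\varepsilon h(K)}$ distinguishable motions. Below the bound, there is therefore a word against which all motions lose.

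If $J^*$ is known, the same mechanism can be run on a logarithmic scale:
\begin{equation}\label{law2}
v_k=\sqrt{I_k}\;\Theta_\nu(\ln I_k+k\delta_\nu)\,d_{k\bmod\nu},\qquad v_k=0\ \text{ if }I_k=0 .
\end{equation}

\begin{theorem}\label{thm_exp}
Let Assumption~\ref{as} hold, let $J$ be quadratic-like, and let all the sets $K_{0,R}$ be subcritical. Then, for any $R>0$ and all large $\nu$, every solution of \eqref{sys}, \eqref{hold}, \eqref{law2} with $x(t_0)\in D_R$ exists for $t\ge t_0$ and satisfies
$$
I(x(t))\le2\,I(x(t_0))\,e^{-\delta_\nu(t-t_0)/\varepsilon}.
$$
\end{theorem}

One can also let $\nu$ grow with time, which removes the need to find a suitable value. Divide time into stages $\nu=\nu_0,\nu_0+1,\dots$, where stage $\nu$ has $2\nu/\delta_\nu$ steps. Counting $k$ from zero in each stage, apply
\begin{equation}\label{law3}
v_k=\theta_\nu(J_k-\Gamma_k)\,d_{k\bmod\nu},\qquad\Gamma_k=\nu-k\delta_\nu .
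\end{equation}
For $R>0$, put
\begin{equation}\label{M}
M=\varepsilon\,\max_{s\in[0,1]}\|W(s)\|\,\sup_{x\in D_{R+1}}\|b(x)\| .
\end{equation}
This number does not depend on the drift $f_0$.

\begin{theorem}\label{thm_exact}
Let the hypotheses of Theorem~\ref{thm_pr} hold, let $R>0$, and let $\nu_0>M+2$. Then every solution of \eqref{sys}, \eqref{hold}, \eqref{law3} with $x(t_0)\in D_R$ exists for $t\ge t_0$ and satisfies
$$
I(x(t))\le I(x(t_0))+\frac{M+1}{\nu_0-1},\qquad\lim_{t\to\infty}y(t)=y^* .
$$
For each $t_0$, the convergence is uniform in $x(t_0)\in D_R$.

Suppose in addition that $J^*$ is known, and replace $v_k$ by $0$ whenever $\Gamma_k<J^*+1/\nu$. Then these assertions remain true and $D^*$ is uniformly $y$-stable: for $j\in\mathbb N$, $I(x(t_0))\le\min\{R,1/j\}$ implies $I(x(t))\le(M+2)/j$ for all $t\ge t_0$.
\end{theorem}

Theorems~\ref{thm_pr}--\ref{thm_exact} are proved in Appendix~A. The next statement, proved in Appendix~B, expresses their hypotheses through the topological entropy.

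\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, and let $Z$ be compact.
\begin{itemize}
\item[a)] If $Q_\ell>0$ on $D\setminus D^*$ and $\ell\varepsilon\htop<\ln2$, then Theorems~\ref{thm_pr} and~\ref{thm_exact} apply.
\item[b)] They also apply if $\htop=0$ and there is no $x\in D\setminus D^*$ such that $J(T^kx)=J(x)$ and $B(T^kx)=0$ for all $k\ge0$.
\item[c)] If $J$ is quadratic-like, $Q_\ell\ge\mu_RI$ on each $D_R$ with some $\mu_R>0$, and $\ell\varepsilon\htop<\ln2$, then Theorem~\ref{thm_exp} applies.
\end{itemize}
\end{corollary}

\begin{remark}
These results concern solvability. The guaranteed rate $\delta_\nu$ is extremely small, because a single parameter has to dominate all the unknown constants. We have not tried to optimize it, and the measurements of $J$ are assumed to be exact.
\end{remark}

\subsection{Sharpness of the bound and analytic systems}
The strict inequality in Corollary~\ref{cor} cannot be relaxed, for any $\varepsilon$ and $\ell$.

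\begin{theorem}\label{thm_sharp}
Let $\varepsilon>0$ and $\ell\in\mathbb N$, and use the zero-order hold. There is a $C^\infty$ system
$$
\dot y=\langle F(z),u\rangle,\qquad\dot z=g(z),\qquad J=y^2,\qquad y\in\R,\ u\in\R^3,
$$
with $z$ in a compact manifold $Z$ and $F\neq0$ on $Z$, which has the following properties.
\begin{itemize}
\item[i)] Assumption~\ref{as} holds, $Q_\ell\ge\mu J$ on $D$ with some $\mu>0$, and $\ell\varepsilon\htop=\ln2$.
\item[ii)] A sampled state feedback makes $y$ decay exponentially.
\item[iii)] For any maps $v_k=U_k(y_0,\dots,y_k)$ and any $y_0$, there is a $z(0)\in Z$ such that $J_{k+1}\ge J_k$ for all $k\ge0$.
\end{itemize}
\end{theorem}
{\bf Proof.}
Let $\Pi$ be Smale's horseshoe diffeomorphism of $\mathbb S^2$ (see~\cite{KH95}). It is smooth and has topological entropy $\ln2$. Moreover, there are disjoint compact sets $X_{+1},X_{-1}\subset\mathbb S^2$ such that, for every sequence $\sigma_j\in\{\pm1\}$, some point $p$ satisfies $\Pi^jp\in X_{\sigma_j}$ for all $j\ge0$.

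Let $Z$ be $\mathbb S^2\times[0,\ell\varepsilon]$ with $(p,\ell\varepsilon)$ identified with $(\Pi p,0)$. For $z=(p,s)$, let $g$ be the field $\dot p=0$, $\dot s=1$. Its flow has entropy $\ln2/(\ell\varepsilon)$. Since $y$ is constant for $u=0$, this is also $\htop$.

Take a smooth $\chi:\mathbb S^2\to[0,\pi]$ equal to $0$ on $X_{+1}$ and to $\pi$ on $X_{-1}$. Take a smooth $\psi:[0,\ell\varepsilon]\to[0,1]$ equal to $0$ near $0$ and to $1$ on $[\varepsilon/2,\ell\varepsilon]$. Identifying $\R^3$ with $\mathbb C\times\R$, define
$$
F(p,s)=\Big(\psi'(s)e^{i\chi(p)}+c\,e^{2\pi is/\varepsilon},\ \big(\psi(1-\psi)\big)'(s)\cos\chi(p)\Big),\qquad c>\max|\psi'| .
$$
This map is smooth and nowhere zero on $Z$. To obtain the form~\eqref{sys}, embed $Z$ in a Euclidean space and extend $F$ and $g$ smoothly. Assumption~\ref{as} clearly holds.

Let $\bar F(z)$ be the integral of $F$ over time $\varepsilon$ along the motion starting at $z$. Then $B=2y\bar F(z)$ and $y_{k+1}=y_k+\langle\bar F(z_k),v_k\rangle$. The term with $c$ does not contribute to $\bar F$. For $z_0=(p,s)$ and $\psi=\psi(s)$, we get
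$$
\sum_{k=0}^{\ell-1}\bar F(z_k)=\Big((1-\psi)e^{i\chi(p)}+\psi e^{i\chi(\Pi p)},\ \psi(1-\psi)\big(\cos\chi(\Pi p)-\cos\chi(p)\big)\Big).
$$
If the second component vanishes, then $\psi\in\{0,1\}$ or $\chi(\Pi p)=\chi(p)$, so the first component has modulus one. Hence the sum is never zero, and i) follows by compactness. The feedback $v_k=-\gamma B(x_k)$ gives $y_{k+1}=(1-2\gamma\|\bar F(z_k)\|^2)y_k$, which proves ii) for small $\gamma>0$.

Finally, let $z(0)=(p,0)$, where $p$ realizes the sequence $\sigma_j$. Then $y_{k+1}=y_k+\sigma_jv_k^{1}$ for $k=j\ell$, where $v_k^1$ is the first component of $v_k$, and $y_{k+1}=y_k$ for all other $k$. The value $v_{j\ell}$ is determined by $y_0$ and $\sigma_0,\dots,\sigma_{j-1}$. So the signs can be chosen inductively with $\sigma_jv_{j\ell}^1y_{j\ell}\ge0$. This proves iii). $\square$

\medskip
Theorem~\ref{thm_sharp} shows that the bound is sharp for the class of smooth systems. It does not say that every system above the bound is unmanageable. In the example, the past measurements reveal nothing about the next sign. Analyticity rules this out.

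\begin{theorem}\label{thm_an}
Let $Z$ be a compact real-analytic submanifold, let $f_0,\dots,f_m,J$ be real-analytic, and let Assumption~\ref{as} hold with $L_{f_0}J=0$ on $D$. Suppose that, for each $x\in D\setminus D^*$, $B(T^kx)\ne0$ for some $k\ge0$. Then the conclusions of Theorems~\ref{thm_pr} and~\ref{thm_exact} hold for any value of $\varepsilon\htop$, provided that $d_{k\bmod\nu}$ in \eqref{law1} and \eqref{law3} is replaced by the direction defined in Appendix~C. This direction is computed from the last $\nu$ measurements by a rule that does not depend on the system.
\end{theorem}

\section{Examples}
\subsection{Partial stabilization of a rigid body with arbitrary spin}
Consider the Euler equations with two torques from~\cite[Section~3.2]{GZ19}, for a symmetric body with moments of inertia $A_1=A_2\ne A_3$. In the variables $y=x_1+ix_2$, $z=x_3$, $u=u_1+iu_2$, they read
$$
\dot y=i\Omega y+u,\qquad\dot z=0,\qquad\Omega=\frac{A_1-A_3}{A_1}\,z .
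$$
The cost is $J=|y|^2$. With equal gains, the trigonometric controller of~\cite{GZ19} is $u=-iae^{i(J+\omega t)}$, where $a>0$ and $\omega$ is the dither frequency. For any $r>0$ and $\Omega=\omega+a/r$, the closed loop has the solution $y(t)=re^{i(r^2+\omega t)}$. Hence no choice of $\omega$ works for all spin rates.

Now take any $\varepsilon>0$ and the scalar hold $W(s)=1-s$. Then $B=\kappa y$, where
$$
\kappa=\frac{2\varepsilon}{\tau^2}\big(1-\cos\tau+i(\tau-\sin\tau)\big),\qquad\tau=\Omega\varepsilon,
$$
and $\kappa=\varepsilon$ for $\tau=0$. Thus $\kappa\ne0$ and $Q_1=|\kappa|^2J$. If $Z$ is a compact interval, uncontrolled trajectories diverge at most linearly, so $\htop=0$. By Corollary~\ref{cor}, the feedback~\eqref{law2} stabilizes $y$ semi-globally and exponentially on any bounded range of spin rates, however many turns the body makes between two measurements.

Moreover, the constant $M=2\varepsilon\sqrt{R+1}$ does not depend on $z$. We apply the second part of Theorem~\ref{thm_exact} with $Z=\{z\}$ for each $z$. It shows that a \emph{single} feedback makes $\{y=0\}$ $y$-stable uniformly in $z\in\R$, and gives $y(t)\to0$ for all $|y(0)|^2\le R$ and all $z\in\R$. The convergence cannot be uniform in $z$ for bounded inputs~\eqref{hold}, since $y_{k+1}=e^{i\tau}(y_k+\bar\kappa v_k/2)$ and $\kappa\to0$ as $|\tau|\to\infty$.

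In this example, a short word already wins against all motions:
$$
(1,\,1,\,1,\,-1,\,1,\,-1,\ i,\,i,\,i,\,-i,\,i,\,-i).
$$
Indeed, the real and the imaginary parts of $\hat B(T^kx)=\kappa e^{ik\tau}y/|y|$ both satisfy $r_{k-1}+r_{k+1}=2r_k\cos\tau$. Suppose that $r_0,r_1,r_2,r_4\ge0$ and $r_3,r_5\le0$. Then $r_0=r_1=0$ if $\cos\tau<0$, and $r_2=r_3=0$ if $\cos\tau\ge0$. In both cases $r_k\equiv0$. Since $\hat B\neq0$, at least one of the twelve inner products of $\hat B(T^kx)$ with the letters of the word is negative.

\subsection{Systems without drift in the optimized variables}
Consider the control-affine case of the class studied in~\cite[Theorem~3]{GZ19}:
$$
\dot y=F(y,z)u,\qquad\dot z=g_0(y,z)+G(y,z)u,\qquad J=J(y),
$$
and suppose that A1) holds. Here $L_{f_0}J=0$ for any $g_0$, so A2) is no restriction.

Let $Z$ be a compact surface. Every continuous flow on a compact surface has zero entropy~\cite{Yo77}, and $y$ is constant for $u=0$. So $\htop=0$ by inequality~\eqref{bowen} below. Hence Theorems~\ref{thm_pr} and~\ref{thm_exact} apply at every sampling period for which $B$ does not vanish along a whole orbit of $T$ outside $D^*$. For analytic data, Theorem~\ref{thm_an} gives the same conclusions, with memory, on a compact analytic manifold $Z$ of any dimension.

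If $g_0=0$, then $T$ is the identity, and $h(K)=0$ whenever $\hat B$ is bounded on $K$, also for unbounded $Z$. An example is the Brockett integrator
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2u_1-x_1u_2,
$$
with $y=(x_1,x_2)$, $z=x_3\in\R$, and $J=\|y-y^*\|^2$. For the zero-order hold, $Q_1=4\varepsilon^2J$. Theorem~\ref{thm_exp} gives semi-global exponential $y$-stability for every $\varepsilon$. The inputs also decay exponentially, so $x_3(t)$ has a finite limit.

\section{Conclusions}
For systems whose cost does not increase along the uncontrolled motion, partial extremum seeking does not require sampling that is fast compared with the plant. For compact $Z$ and excitation within every $\ell$ steps, the inequality $\ell\varepsilon\htop<\ln2$ suffices, and it is the best possible condition of this form for smooth systems. Two questions remain open. The first is to find the best convergence rate and noise tolerance below the bound. The second is to treat costs that oscillate along the uncontrolled motion, such as $x_1^2+x_2^2$ for an asymmetric rigid body.

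\appendix
\section{Proofs of Theorems~\ref{thm_pr}--\ref{thm_exact}}
The letter $C$ denotes constants that may depend on the system, on $\varepsilon$ and $W$, and on the range of cost levels under consideration. They do not depend on $\nu$, $k$, or the solution.

\subsection{Estimates over one step}
Fix $R>0$. By A2), $\dot I\le\langle b(x),u\rangle$. Hence, as long as a solution stays in $D_{R+1}$,
\begin{equation}\label{rise}
I(x(t))\le I_k+M\|v_k\|,\qquad t\in[k\varepsilon,(k+1)\varepsilon],
\end{equation}
with $M$ from~\eqref{M}. By A3), a solution cannot blow up while it stays in the closed set $D_{R+1}$. So, if $x_k\in D_R$ and $M\|v_k\|<1$, the solution exists on the whole step and remains in $D_{R+1}$. Gronwall's inequality gives $\|x(k\varepsilon+t)-\varphi_t(x_k)\|\le C\|v_k\|$ for $t\in[0,\varepsilon]$. Since $b$ is Lipschitz, it follows that
\begin{equation}\label{step}
I_{k+1}\le I_k+\langle B(x_k),v_k\rangle+C\|v_k\|^2 .
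\end{equation}
The maps $T$ and $B$ are Lipschitz on $D_R$. Therefore, for such inputs and $x_0,\dots,x_N\in D_R$,
\begin{equation}\label{shadow}
\|x_k-T^kx_0\|+\|B(x_k)-B(T^kx_0)\|\le C_N\max_{i<N}\|v_i\|,\qquad0\le k\le N,
\end{equation}
where $C_N$ also depends on $N$.

At a point of $D^*$ we have $L_{f_0}J+\langle b,u\rangle\ge0$ for all $u$, so $b=0$ on $D^*$. If $J$ is quadratic-like, this gives $\|b\|\le C\sqrt I$ on $D_{R+1}$. In that case $\hat B$ is bounded on $K_{0,R}$, and
\begin{equation}\label{rise2}
\sqrt{I(x(t))}\le\sqrt{I_k}+C\|v_k\|,\qquad t\in[k\varepsilon,(k+1)\varepsilon].
\end{equation}
On $K_{\rho,R}$ with $\rho>0$, the map $\hat B$ is always bounded.

\subsection{A word against which all motions lose}
\begin{lemma}\label{lem_word}
Let $K=K_{\rho,R}$, $\rho\ge0$, be subcritical, let $\hat B$ be bounded on $K$, and let $\vartheta\in(0,1]$. There are $N\in\mathbb N$ and $\eta>0$ with the following property. If $\xi_k=T^k\xi_0\in K$ for $0\le k\le N$ and $I(\xi_N)\ge\vartheta I(\xi_0)$, then $\langle\hat B(\xi_k),d_k\rangle\le-\eta$ for some $k<N$.
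\end{lemma}
{\bf Proof.}
Call an orbit segment in $K$ admissible if its last value of $I$ is at least $\vartheta$ times the first. Since $I$ does not increase, subsegments of an admissible segment are admissible.

Split an admissible segment with $j\ell$ steps into $j$ blocks of $\ell$ steps. Call a block starting at $\xi$ dissipative if $I(\xi)-I(T^\ell\xi)\ge\mu I(\xi)/2$. Such a block lowers $I$ by at least $\mu\vartheta I(\xi_0)/2$, so there are at most $j_0=2/(\mu\vartheta)$ of them. In any other block, $Q_\ell\ge\mu I$ yields $\sum_{k<\ell}\|B(T^k\xi)\|^2\ge\mu I(\xi)/2$. Consequently,
$$
\|\hat B(\xi_k)\|\ge\sigma:=\sqrt{\mu/(2\ell)}\quad\text{for at least $j-j_0$ indices $k<j\ell$.}
$$

Let $e$ be uniformly distributed on $\mathbb S^{q-1}$, and let $P_\eta$ be the probability that its first coordinate exceeds $-6\eta/\sigma$. If $\|w\|\ge\sigma/2$, then $\langle w,e\rangle>-3\eta$ with probability at most $P_\eta$. Since $P_\eta\to1/2$ as $\eta\to0$ and $\ell\varepsilon h(K)<\ln2$, we can fix $\eta\in(0,\sigma/2)$ and $h'>h(K)$ such that $P_\eta e^{\ell\varepsilon h'}<1$.

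For large $j$, there is a set of at most $e^{j\ell\varepsilon h'}$ words $(w_k)_{k<j\ell}$ that approximates within $\eta$ the words $(\hat B(\xi_k))_{k<j\ell}$ of all admissible segments. Discard the words that approximate none of them. Each remaining word has at least $j-j_0$ entries of norm at least $\sigma/2$. Choose $e_0,\dots,e_{j\ell-1}$ independently and uniformly on $\mathbb S^{q-1}$. The probability that some remaining word satisfies $\langle w_k,e_k\rangle>-3\eta$ for all $k$ is at most
$$
e^{j\ell\varepsilon h'}P_\eta^{\,j-j_0},
$$
which is less than one for large $j$. Fix such a $j$ and a choice of the $e_k$ outside this event. Then every admissible segment with $j\ell$ steps satisfies $\langle\hat B(\xi_k),e_k\rangle\le-2\eta$ for some $k<j\ell$.

By the construction of the sequence $d_k$, there is an $i$ such that $\|d_{i+k}-e_k\|\sup_K\|\hat B\|\le\eta$ for all $k<j\ell$. Put $N=i+j\ell$ and apply the previous conclusion to the subsegment $\xi_i,\dots,\xi_N$. $\square$

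\medskip
From now on we treat two cases together:
\begin{itemize}
\item[(P)] the hypotheses of Theorem~\ref{thm_pr} hold, and $\Lambda=[\rho,R]$ with $0<\rho<R$;
\item[(E)] the hypotheses of Theorem~\ref{thm_exp} hold, and $\Lambda=(0,R]$.
\end{itemize}

\begin{lemma}\label{lem_closed}
There are $N\in\mathbb N$ and $a,\beta>0$ with the following property. Let $\lambda\in\Lambda$, and let $x_0,\dots,x_N$ be consecutive samples of a solution with $\lambda/2\le I_k\le2\lambda$ for $k\le N$ and $\|v_k\|\le a\sqrt\lambda$ for $k<N$. Then $\langle B(x_k),d_k\rangle\le-\beta\sqrt\lambda$ for some $k<N$.
\end{lemma}
{\bf Proof.}
There are $c>0$ and $\vartheta\in(0,1]$ such that, for $\lambda\in\Lambda$ and $x,\xi\in D_{2R}$,
$$
I(x)\ge\lambda/2,\quad\|x-\xi\|\le c\sqrt\lambda\quad\Longrightarrow\quad I(\xi)\ge\vartheta\lambda .
$$
In case (P), put $r=\alpha_2^{-1}(\rho/2)$ and take $c=r/(2\sqrt R)$, $\vartheta=\alpha_1(r/2)/R$. In case (E), take $c=(8\overline c)^{-1/2}$, $\vartheta=\underline c/(8\overline c)$, with the constants of~\eqref{quad} for $D_{2R}$.

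Let $N,\eta$ be given by Lemma~\ref{lem_word} for the ratio $\vartheta/2$ and the set $K_{\vartheta\rho,2R}$ in case (P), or $K_{0,2R}$ in case (E). Choose $a$ so small that~\eqref{shadow} applies on $D_{2R}$ and $C_Na\le\min\{c,\eta\sqrt\vartheta/2\}$. The points $\xi_k=T^kx_0$ then satisfy $\vartheta\lambda\le I(\xi_k)\le2\lambda$. By Lemma~\ref{lem_word}, $\langle B(\xi_k),d_k\rangle\le-\eta\sqrt{\vartheta\lambda}$ for some $k<N$. Now~\eqref{shadow} gives the assertion with $\beta=\eta\sqrt\vartheta/2$. $\square$

\subsection{The cost stays under a falling ceiling}
Put $V_k=I_k$, $r_k=1$ in case (P), and $V_k=\ln I_k$, $r_k=\sqrt{I_k}$ in case (E). Write $\delta=\delta_\nu$. A \emph{ceiling} is a sequence $\gamma_k=\gamma_0-k\delta$. Its \emph{level} $\lambda_k$ is $\gamma_k$ in case (P) and $e^{\gamma_k}$ in case (E). Put $s_k=V_k-\gamma_k$.

\begin{lemma}\label{lem_ceiling}
The following holds for all large $\nu$, uniformly in the ceiling, the solution, and $k_0,k_1$. Let $\lambda_k\in\Lambda$ for $k_0\le k\le k_1$, and let
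$$
v_k=r_kp_k\,d_{k\bmod\nu},\qquad p_k\in\{\theta_\nu(s_k),\Theta_\nu(s_k)\},\qquad k_0\le k<k_1 .
$$
If $s_{k_0}\le0$, then $s_k\le\nu^{-4}$ for all $k_0\le k\le k_1$.
\end{lemma}
{\bf Proof.}
In case (E), a solution with $I_k=0$ stays in $D^*$, so we may suppose that $I_k>0$. As long as $s_k\le\nu^{-4}$, we have $x_k\in D_{2R}$, and the next step is defined. From~\eqref{step}, $p_k\le\nu^{-2}$, and $\ln(1+t)\le t$ in case (E), we obtain
\begin{equation}\label{rec}
s_{k+1}\le s_k+\delta+p_k(g_k+C\nu^{-2}),\qquad g_k=\frac{\langle B(x_k),d_{k\bmod\nu}\rangle}{r_k},\quad|g_k|\le C .
\end{equation}
Let $N,a,\beta$ be given by Lemma~\ref{lem_closed}. Put $\beta'=\beta\sqrt\rho$ in case (P) and $\beta'=\beta/\sqrt2$ in case (E). For large $\nu$, inequality~\eqref{rec} has three consequences.
\begin{itemize}
\item[1)] If $s_k\le0$, then $s_{k+1}\le\delta$. Indeed, either $p_k=0$, or $s_k\le-\nu^{-1}+2\nu^{-4}$ while the last term in~\eqref{rec} is at most $2C\nu^{-2}$.
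\item[2)] If $0<s_k\le\nu^{-4}$, then $p_k=\nu^2s_k$, so $s_{k+1}\le(1+2C\nu^2)s_k+\delta\le\nu^3\max\{s_k,\delta\}$.
\item[3)] If $0<s_k\le\nu^{-4}$ and $g_k\le-\beta'$, then $s_{k+1}\le(1+C-\beta'\nu^2)s_k+\delta\le\delta$.
\end{itemize}
Suppose that the assertion fails. Let $k''$ be the first index with $s_{k''}>\nu^{-4}$, and let $k'$ be the last index before $k''$ with $s_{k'}\le\delta$. Then
\begin{equation}\label{stretch}
\delta<s_k\le\nu^{-4}\quad\text{for }k'<k<k'',
\end{equation}
and $s_{k'}>0$ by 1). By 2), $\nu^{-4}<s_{k''}\le\nu^{3(k''-k')}\nu^{-4\nu}$. Hence, for large $\nu$,
$$
k''-k'>(4\nu-4)/3>\nu+N .
$$
Let $j$ be the multiple of $\nu$ with $k'<j\le k'+\nu$. Then $j+N<k''$, and the directions used at the steps $j,\dots,j+N-1$ are $d_0,\dots,d_{N-1}$. By~\eqref{stretch}, $|V_k-\gamma_j|\le\nu^{-4}+N\delta$ for $j\le k\le j+N$. For large $\nu$, this gives $\lambda_j/2\le I_k\le2\lambda_j$ and $\|v_k\|\le r_k\nu^{-2}\le a\sqrt{\lambda_j}$. Lemma~\ref{lem_closed}, applied to $x_j,\dots,x_{j+N}$, yields a $k\in[j,j+N)$ with $g_k\le-\beta'$. By 3), $s_{k+1}\le\delta$, which contradicts~\eqref{stretch}. $\square$

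\subsection{Completion of the proofs}
{\bf Proof of Theorem~\ref{thm_pr}.}
We use case (P) with $\Lambda=[\rho/4,R+1]$, and let $t_0=k_0\varepsilon$. Since $\Theta_\nu$ has period $1/\nu$, the feedback~\eqref{law1} has the form required in Lemma~\ref{lem_ceiling} for each of the ceilings $\gamma_k=j/\nu-J^*-k\delta$, $j\in\mathbb Z$.

Take the lowest of them with $\gamma_{k_0}\ge\max\{I_{k_0},\rho/2\}$. By Lemma~\ref{lem_ceiling}, $I_k\le\gamma_k+\nu^{-4}$ up to and including the first index $k_1$ with $\gamma_{k_1}<\rho/2$. At this index, the next ceiling $\gamma_{k_1}+1/\nu$ is above $I_{k_1}$ and lies in $[\rho/2,\rho/2+1/\nu)$. We repeat the argument with that ceiling, and so on. As a result,
$$
I_k\le\max\{I_{k_0}-(k-k_0)\delta,\ \rho/2\}+2/\nu\quad\text{for all }k\ge k_0 .
$$
By~\eqref{rise}, the theorem follows once $2/\nu+M\nu^{-2}+\delta\le\rho/2$, where $M$ is taken for $R+1$ in place of $R$. $\square$

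\medskip\noindent
{\bf Proof of Theorem~\ref{thm_exp}.}
We use case (E) with $\Lambda=(0,3R]$, and may suppose that $I_{k_0}>0$. Among the ceilings $\gamma_k=j/\nu-k\delta$, take the lowest with $\gamma_{k_0}\ge\ln I_{k_0}$. Its level stays in $\Lambda$ for all $k\ge k_0$. Lemma~\ref{lem_ceiling} gives $I_k\le e^{2/\nu}I_{k_0}e^{-(k-k_0)\delta}$. By~\eqref{rise2}, the theorem follows once $e^{2/\nu+\delta}(1+C\nu^{-2})^2\le2$. $\square$

\medskip\noindent
{\bf Proof of Theorem~\ref{thm_exact}.}
We first bound the growth of $J$ from any index $k_*$ of stage $\nu$ to the end of this stage. The cost does not increase while the input is zero. If $k'\ge k_*$ is the first index with $v_{k'}\ne0$, then $\Gamma_{k'}<J_{k'}\le J_{k_*}$. So, at each index $k\ge k'$ of the stage with $v_k\ne0$,
$$
J_k<\Gamma_k+2\nu^{-4}\le J_{k_*}+2\nu^{-4}.
$$
By~\eqref{rise}, $J\le J_{k_*}+(M+1)\nu^{-2}$ during the rest of the stage, as long as the solution is in $D_{R+1}$. Summing over the stages, we see that after any sampling instant in stage $\nu$ the cost can rise by at most $(M+1)/(\nu-1)$. For $\nu\ge\nu_0$ this is less than one. Hence the solution never leaves $D_{R+1}$, exists for all $t\ge t_0$, and satisfies the stated bound.

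Now fix $\rho\in(0,R)$ and use case (P) with $\Lambda=[\rho,R+2]$. In a stage with large $\nu$, the ceiling $\gamma_k=\Gamma_k-J^*$ passes through all of $\Lambda$. At the first index with $\gamma_k\in\Lambda$, we have $\gamma_k\ge R+1\ge I_k$. At the last such index, Lemma~\ref{lem_ceiling} gives $I_k\le\rho+\delta+\nu^{-4}$. From then on,
$$
I(x(t))\le\rho+\delta_\nu+\nu^{-4}+\frac{M+1}{\nu-1}.
$$
Since $\rho$ and the large number $\nu$ are arbitrary, $I(x(t))\to0$ uniformly in $x(t_0)\in D_R$. By A1), $y(t)\to y^*$ uniformly.

Both arguments also apply to the modified feedback, the second one as soon as $1/\nu\le\rho$. If $I(x(t_0))\le1/j$, the modified input is zero after $t_0$ in all stages $\nu\le j$. The later stages raise the cost by at most $(M+1)/j$. $\square$

\section{Proof of Corollary~\ref{cor}}
For $\rho>0$, the set $K=K_{\rho,R}$ is compact, and $\hat B$ is uniformly continuous on it. Given $\eta>0$, choose $\eta'>0$ such that $\|\hat B(x)-\hat B(x')\|\le\eta$ for $x,x'\in K$ with $\|x-x'\|\le\eta'$. Among the points whose first $N$ iterates stay in $K$, take a maximal $(N,\eta')$-separated set for $T$. The words of its points approximate all the other words within $\eta$. Hence $h(K)\le\htop$.

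In case a), $Q_\ell/I$ has a positive minimum on $K$, so $K$ is subcritical. In case b), the open sets $\{Q_\ell>0\}$ increase with $\ell$ and cover $K$. So one of them contains $K$, and $K$ is again subcritical.

For c), it suffices to show that $h(K_{0,R})\le\htop$. We use Bowen's inequality~\cite[Theorem~17]{Bo71}: if $\tilde T$ and $T$ are continuous self-maps of compact metric spaces, and $\pi$ is a continuous surjection with $\pi\circ\tilde T=T\circ\pi$, then their topological entropies satisfy
\begin{equation}\label{bowen}
\htop(\tilde T)\le\htop(T)+\sup_x\htop\big(\tilde T,\pi^{-1}(x)\big).
\end{equation}

Let $y^*=0$. The set $D^*$ is invariant under $\varphi_t$, so the $y$-component $f_0^y$ of $f_0$ vanishes on $D^*$. The same is true of $b$, $I$, and $\partial J/\partial y$. By Taylor's formula in $y$, there are continuous matrix functions on $D$ such that
$$
f_0^y(x)=G_0(x)y,\qquad b(x)=H_0(x)y,\qquad I(x)=\langle P(x)y,y\rangle .
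$$
Solving $\dot y=G_0(\varphi_t(x))y$ as a linear equation, we find that the $y$-component of $Tx$ is $\Phi(x)y$ and that $B(x)=H(x)y$. Here $\Phi$ and $H$ are continuous, and $\Phi(x)$ is invertible. Consider
$$
\tilde T(x,e)=\Big(Tx,\ \frac{\Phi(x)e}{\|\Phi(x)e\|}\Big)\quad\text{on }D_R\times\mathbb S^{n_1-1}.
$$
On the compact invariant subset $\{y=\|y\|e\}$, we have $\langle P(x)e,e\rangle\ge\underline c$ by~\eqref{quad} and continuity. So $H(x)e/\langle P(x)e,e\rangle^{1/2}$ is continuous on this subset, and it equals $\hat B(x)$ for $y\ne0$. The argument of the first paragraph gives $\varepsilon h(K_{0,R})\le\htop(\tilde T)$.

It remains to check that the fibers $\{x\}\times\mathbb S^{n_1-1}$ have zero entropy. For each $\eta>0$, there are finitely many linear functionals on $\R^{n_1}$ whose signs determine a unit vector within $\eta$. For fixed $x$, the first $N$ iterates of $(x,e)$ are therefore determined within $\eta$ by the signs of $O(N)$ linear functionals of $e$. These functionals have only $O(N^{n_1})$ sign patterns. Thus the last term in~\eqref{bowen} is zero, and $h(K_{0,R})\le\htop$. $\square$

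\section{Proof of Theorem~\ref{thm_an}}
The proof combines identification by generic experiments, in the spirit of~\cite{Ae81,So02}, with a search through a countable family of controllers, as in~\cite{Ma85}.

\medskip\noindent
\emph{The rule.}
A \emph{table} consists of a resolution $\tau\in\{1,\frac12,\frac13,\dots\}$, a length $N$, and maps $(\tau\mathbb Z)^i\to\mathcal D$, $i=0,\dots,N-1$, each constant outside a finite set. The \emph{reading} $o_k$ at step $k$ is $(J_{k+1}-J_k)/\|v_k\|$ rounded down to a multiple of $\tau$. It is zero if $v_k=0$ or $k\varepsilon<t_0$. A table is executed over $N$ steps: at its step $i$, the direction is the value of the $i$-th map on the $i$ readings obtained since the table was started. There are countably many tables, and we fix an enumeration of them. Starting from each multiple of $\nu$, the rule executes the tables in this order until the next multiple of $\nu$.

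\medskip
Let $\Lambda=[\rho,R]$ and $K=K_{\rho/2,2R}$. The set $K$ is compact, semianalytic, and invariant under $T$. We prove the following.

\medskip\noindent
\emph{Claim.} There are a table and $a,\beta'>0$ such that, if this table is executed from $x_0\in K$ with all samples in $K$ and $0<\|v_k\|\le a$, then $\langle B(x_k),v_k\rangle\le-\beta'\|v_k\|$ at one of its steps.

\medskip
Subcriticality enters the proofs of Theorems~\ref{thm_pr} and~\ref{thm_exact} only through the use of Lemma~\ref{lem_closed} in Lemma~\ref{lem_ceiling}. At that point, the samples lie in $K$ and $0<\|v_k\|\le\nu^{-2}$ by~\eqref{stretch}. So the Claim can be used instead, with $N$ equal to the total length of the tables up to and including the one it provides. Thus the Claim implies the theorem.

\medskip\noindent
\emph{Step 1.}
Put $\Delta_k(x,x')=B(T^kx)-B(T^kx')$. These maps are analytic near $K\times K$. By Frisch's theorem~\cite{Fr67}, the ring of germs of real-analytic functions along a compact semianalytic set is Noetherian. Hence there is an $L$ such that every common zero of $\Delta_0,\dots,\Delta_{L-1}$ in $K\times K$ is a zero of all the $\Delta_k$. By the invariance of $K$, if $L$ consecutive terms $\Delta_k(x,x')$ vanish, so do all later terms. Put $N_1=(2n+1)L$. Then any pair with $\Delta_k\ne0$ for some $k\ge N_1$ has $\Delta_k\ne0$ for at least $2n+1$ indices $k<N_1$.

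\medskip\noindent
\emph{Step 2.}
Choose $e_0,\dots,e_{N_1-1}$ independently and uniformly on $\mathbb S^{q-1}$. For $c>0$, let $E_c$ be the set of pairs in $K\times K$ with $\|\Delta_k\|\ge c$ for at least $2n+1$ indices $k<N_1$. It contains an $\eta$-net of $O(\eta^{-2n})$ points. If some pair in $E_c$ satisfies $\langle\Delta_k,e_k\rangle=0$ for all $k<N_1$, then some point of the net satisfies $|\langle\Delta_k,e_k\rangle|\le C\eta$ for all $k<N_1$. For a given point of the net, this has probability $O(\eta^{2n+1})$. Letting $\eta\to0$ and then taking $c=1,\frac12,\frac13,\dots$, we conclude that almost surely
\begin{equation}\label{sep}
\Delta_k(x,x')\ne0\text{ for some }k\ge N_1\ \Longrightarrow\ \max_{k<N_1}|\langle\Delta_k(x,x'),e_k\rangle|>0
\end{equation}
for all $x,x'\in K$. Fix such a word.

\medskip\noindent
\emph{Step 3.}
By the hypothesis on $B$ and compactness, there are $\ell$ and $\sigma>0$ such that $\max_{k<\ell}\|B(T^kx)\|\ge\sigma$ on $K$. The pairs with $\max_{N_1\le k<N_1+\ell}\|\Delta_k\|\ge\sigma/4$ form a compact set. On this set, the maximum in~\eqref{sep} exceeds $4\tau$ for some $\tau$ with $1/\tau\in\mathbb N$. This remains true after a small perturbation of the $e_k$, so we may suppose that $e_k\in\mathcal D$.

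Define a table with resolution $\tau$ and length $N_1+\ell$. Its first $N_1$ directions are $e_0,\dots,e_{N_1-1}$. Call $x'\in K$ consistent with the readings if $|\langle B(T^kx'),e_k\rangle-o_k|\le2\tau$ for all $k<N_1$. Only finitely many lists of readings admit a consistent point. For each of them, fix such an $x'$ and choose directions $e_k\in\mathcal D$ with
$$
\langle B(T^kx'),e_k\rangle\le-\|B(T^kx')\|+\sigma/4,\qquad N_1\le k<N_1+\ell .
$$
The table uses these directions as long as all readings are at most $\max_K\|B\|+2$ in modulus. In all other cases it uses one fixed direction.

\medskip\noindent
\emph{Step 4.}
Execute this table as in the Claim. Since $L_{f_0}J=0$, the derivation of~\eqref{step} gives the two-sided estimate $|J_{k+1}-J_k-\langle B(x_k),v_k\rangle|\le C\|v_k\|^2$. Together with~\eqref{shadow}, it shows that, for small $a$, the readings obey the above bound and $x_0$ is consistent with them. Hence the selected point $x'$ satisfies $|\langle\Delta_k(x_0,x'),e_k\rangle|\le4\tau$ for all $k<N_1$. By the choice of $\tau$, $\|\Delta_k(x_0,x')\|<\sigma/4$ for $N_1\le k<N_1+\ell$. At one of these indices $\|B(T^kx')\|\ge\sigma$, and therefore $\langle B(T^kx_0),e_k\rangle\le-\sigma/2$. For small $a$, estimate~\eqref{shadow} gives the Claim with $\beta'=\sigma/4$. $\square$

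\end{document}
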